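# Signal Preserving Attention beyond Two Kernels: Non-negativity for Mixtures of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal Preserving Attention (SPA) initialises a skipless transformer with attention matrices $L'L^{-1}$, where $L$ and $L'$ are the Cholesky factors of consecutive kernel matrices. A softmax can realise such a matrix only if it is non-negative. He et al. (2023) proved non-negativity when both kernels are uniform or both are exponential. The exponential family, however, is not preserved by MLP blocks and does not describe inputs with repeated tokens. *Can SPA still be carried out exactly?* We prove a non-negativity theorem for two infinite-dimensional classes of mixtures of exponentials, valid at every sequence length, which contains both earlier theorems. On the two-parameter family joining the uniform and exponential kernels, our condition is necessary and sufficient. The theorem yields an exact correction for MLP blocks at arbitrarily large depth. We also prove non-negativity of non-causal exponential SPA, which He et al. checked only numerically.

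## 1 Introduction

Deep transformers without skip connections suffer from rank collapse at standard initialisations: the representations of all tokens align (Dong et al., 2021; Noci et al., 2022). He et al. (2023) prevent this by prescribing the kernel matrix of every layer and solving for the attention matrices. Their construction rests on two theorems. The first gives non-negative attention between uniform kernels $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ when $\rho$ increases (U-SPA). The second does so between exponential kernels $e^{-\gamma|i-j|}$ when $\gamma$ decreases (E-SPA).

He et al. point out three situations that these theorems leave open for E-SPA. After an MLP block, they have no guarantee that the exact attention matrix is non-negative, so they treat the MLP as the identity. With repeated tokens, the mean input kernel is uniform while the target is exponential, and they correct only the diagonal. Without a causal mask, their evidence for non-negativity is empirical.

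Later work modifies the attention layer (Noci et al., 2023; He & Hofmann, 2024), studies symmetric token configurations (Giorlandino & Goldt, 2025; Alekseev, 2026), or uses other initialisations and optimisers (Ji et al., 2026). To our knowledge, the two non-negativity theorems have not been extended.

In this work we extend them and treat all three situations. Theorem 1 gives non-negativity between mixtures of exponentials. Theorems 2 and 3 show to what extent its hypotheses are necessary. Corollaries 1 and 2 handle MLP blocks, and Theorem 4 in Appendix A handles non-causal attention.

## 2 Problem setting

**Kernel matrices and attention.** Locations are indexed by $0,\dots,T-1$, and inequalities between matrices or vectors are entrywise. An attention matrix $A$, shared across heads, maps a kernel $\Sigma$ to $A\Sigma A^\top$. If $\Sigma=LL^\top$ and $\Sigma'=L'L'^\top$ are Cholesky factorisations, then $L'L^{-1}$ is the only lower triangular matrix with positive diagonal that maps $\Sigma$ to $\Sigma'$. We write
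$$\Sigma\rightsquigarrow\Sigma'\quad\text{if}\quad L'L^{-1}\ge0\ \text{ for every }T.$$
This relation is transitive. When it holds, a biased and rescaled softmax realises the step (He et al., 2023, Section 3.3).

**Mixture kernels.** For a probability measure $\nu\ne\delta_1$ on $[0,1]$, let
$$K_\nu=\big(k(|i-j|)\big)_{i,j},\qquad k(n)=\int x^n\,d\nu(x),\qquad 0^0=1.$$
This matrix is positive definite with unit diagonal. For $\rho\in[0,1)$ and a probability measure $\mu$ on $[0,1)$, put
$$\Sigma(\rho,\mu)=\rho\mathbf 1\mathbf 1^\top+(1-\rho)K_\mu,\qquad \Sigma(\rho,q)=\Sigma(\rho,\delta_q).$$
We call $\rho$ the *floor*. U-SPA uses $\Sigma(\rho,0)$, and E-SPA uses $\Sigma(0,e^{-\gamma})$.

**MLP blocks.** At infinite width, a norm-preserving MLP block acts entrywise on a kernel with unit diagonal, by a function $f(x)=\sum_{j\ge0}p_jx^j$ with $p_j\ge0$ and $f(1)=1$ (Daniely et al., 2016). We assume that $f$ is not constant, and denote the output by $f[\Sigma]$. Expanding $f(\rho+(1-\rho)x)$ in powers of $x$ gives
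$$f[\Sigma(\rho,q)]=\Sigma(f(\rho),\mu),\qquad \mu\text{ concentrated on }\{q,q^2,q^3,\dots\}.\tag{1}$$

**Partial autocorrelations.** Let $a_n(\Sigma)$ be the partial correlation of locations $0$ and $n$ given the locations between them (see, e.g., Inoue, 2008). In particular,
$$a_1=k(1),\qquad a_2=\frac{k(2)-k(1)^2}{1-k(1)^2},\qquad (1+a_1)(1-a_2)=\frac{1-k(2)}{1-k(1)}.\tag{2}$$

## 3 Constructing non-negative attention between mixture kernels

The results of this section are proved in Appendix B.

### 3.1 A general non-negativity theorem

Let $\mu$ be supported in $[0,q]$ with $q<1$. With $a_1,a_2$ computed for $K_\mu$, define
$$b=\frac{q-a_1}{1-qa_1},\qquad q^\sharp=\frac{q\sqrt{1-a_2^2}}{1-q\,a_2\,b}.\tag{3}$$
We shall see that $q\le q^\sharp\le q/\sqrt{1-b^2}$. If $\mu=\delta_q$, then $q^\sharp=q$.

**Theorem 1 (Non-negativity for mixtures).** *Suppose that $q^\sharp<1$ and that $\mu'$ is concentrated on $[q^\sharp,1)$. Let $\Sigma=\Sigma(\rho,\mu)$ and $\Sigma'=\Sigma(\rho',\mu')$. Then $\Sigma\rightsquigarrow\Sigma'$ in each of the following cases:*

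1. *$\rho=0$;*
2. *$a_n(\Sigma')\ge a_n(\Sigma)$ for all $n\ge1$;*
3. *$\mu'$ is a point mass and $a_2(\Sigma')\ge a_2(\Sigma)$.*

The E-SPA theorem is case 1 with two point masses and $\rho'=0$. The U-SPA theorem is case 3 with $\mu=\mu'=\delta_0$. In cases 1 and 3, the input enters the conditions only through $\rho$, $q$ and two moments of $\mu$.

### 3.2 Sharpness

**Theorem 2 (The uniform-exponential family).** *For $\rho,\rho'\in[0,1)$ and $\gamma,\gamma'\in(0,\infty]$, we have $\Sigma(\rho,e^{-\gamma})\rightsquigarrow\Sigma(\rho',e^{-\gamma'})$ if and only if*
$$\gamma'\le\gamma\qquad\text{and}\qquad\rho'\tanh(\gamma'/2)\ge\rho\tanh(\gamma/2).$$

So it is not enough to impose the two earlier conditions $\rho'\ge\rho$ and $\gamma'\le\gamma$ together.

**Theorem 3 (Obstructions).** *Let $\mu$ be supported in $[0,q]$ with $q<1$.*

*(a) If $\rho>0$, then $\Sigma(\rho,\mu)\rightsquigarrow\Sigma(0,q')$ fails for every $q'<1$.*

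*(b) Suppose that $\mu$ has mass $p>0$ at $q>0$ and the rest of its mass in $[0,q^2]$. If $K_\mu\rightsquigarrow\Sigma(0,q')$, then*
$$\log\frac{q'}q\ \ge\ \Big(1+\frac{1-p}{p(1-q)^2}\Big)^{-1}\log\frac{q^\sharp}q .$$
*The right-hand side is positive when $p<1$.*

For the measures in (b), which are of the kind produced by (1), some margin between $q$ and $q'$ is therefore unavoidable. The margin $\log(q^\sharp/q)$ is optimal up to a factor that tends to $1$ as $p\to1$ with $q$ fixed.

### 3.3 Accounting for MLP blocks

**Corollary 1 (Exact E-SPA with MLP blocks).** *Let $f(0)=0$ and $\chi=f'(1)<\infty$. If $0<\gamma'\le\gamma-(\log\chi)^2/8$, then*
$$f[\Sigma(0,e^{-\gamma})]\rightsquigarrow\Sigma(0,e^{-\gamma'}).$$

Deep Kernel Shaping (DKS; Martens et al., 2021) at depth $D$ has $f(0)=0$ and $\chi=\xi^{1/D}$, for a fixed slope parameter $\xi$. The decrease in $\gamma$ required over the whole network is then at most $(\log\xi)^2/(8D)$, which vanishes as the depth grows.

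If $f(0)>0$, Theorem 3(a) excludes exponential targets. Targets with a floor remain available.

**Corollary 2 (Uncentred activations).** *Let $1\le f'(1)<\infty$ and $\eta=f''(1)/f'(1)<1/5$. For all $\rho,q\in[0,1)$ there are explicit $\rho',q'\in[0,1)$ such that*
$$f[\Sigma(\rho,q)]\rightsquigarrow\Sigma(\rho',q'),\qquad(1-\rho')(1-q')\ge(1-5\eta)(1-\rho)(1-q).$$

The smallest eigenvalue of $\Sigma(\rho,q)$ is at least $(1-\rho)(1-q)/(1+q)$. Suppose that $\eta=O(1/D)$, as for the smooth tailored activations of Zhang et al. (2022). For large $D$, iterating Corollary 2 then keeps this eigenvalue bounded away from zero, uniformly in depth and sequence length.

## 4 Worked examples

We apply the results, by hand, to the settings of He et al. (2023).

**The default schedule.** They use DKS with $\xi=5$ and the decay rates
$$\gamma_l=-\tfrac12\log(1-\kappa^{l/D}),\qquad \kappa=1-e^{-2\gamma_D},\qquad \gamma_D=0.005.$$
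Since $-\log(1-x)/x$ is increasing, $\gamma_{l-1}\ge\kappa^{-1/D}\gamma_l$. Hence
$$\gamma_{l-1}-\gamma_l\ge\gamma_D\log(1/\kappa)/D>0.023/D.$$
Corollary 1 requires a gap of $(\log5)^2/(8D^2)<0.324/D^2$. So the exact MLP-corrected attention matrices are non-negative for every $D\ge15$ and every $T$, with the schedule unchanged. This covers their experimental depths 32, 36, 72 and 108.

**Repeated tokens.** With a fraction $r>0$ of repeated tokens, their mean input kernel is $\Sigma(r,0)$. By Theorem 2 and transitivity, an attention-only network can map it to $\Sigma(\rho,e^{-\gamma})$ at all lengths exactly when $\rho\tanh(\gamma/2)\ge r$. For their value $r\approx0.008$ this forces $\gamma>0.016$, and $(\rho,\gamma)=(0.5,0.033)$ is attainable.

## 5 Conclusion

The non-negativity behind SPA extends from two one-parameter families to mixtures of exponentials. This permits exact treatment of MLP blocks at infinite width, and of the mean kernel under repeated tokens in attention-only networks. Theorem 1 gives no conclusion when $q^\sharp\ge1$, and its conditions are not claimed to be necessary for general mixtures. Our results concern initialisation, and we have not tested their effect on training.

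## A Non-causal attention and non-stationary kernels

Without a causal mask, SPA replaces Cholesky factors by symmetric square roots. The next result applies the classical monotonicity of triangular factors and square roots of M-matrices (Fiedler & Pták, 1962; Ando, 1980). We include the arguments.

**Theorem 4 (Comparison of inverses).** *Let $\Sigma,\Sigma'$ be positive definite. Suppose that $\Sigma^{-1}$ has non-positive off-diagonal entries and that $\Sigma'^{-1}\le c\,\Sigma^{-1}$ for some $c>0$. Then $\Sigma'^{1/2}\Sigma^{-1/2}\ge0$ and $L'L^{-1}\ge0$. In particular, non-causal E-SPA is non-negative whenever $\gamma'\le\gamma$.*

*Proof.* Rescale so that $c=1$, and put $H=\Sigma^{-1}$ and $H'=\Sigma'^{-1}$. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse. Thus $(t+H)^{-1}$ and $(t+H')^{-1}$ are non-negative for $t\ge0$, and so are
$$H'^{-1/2}=\frac1\pi\int_0^\infty\frac{(t+H')^{-1}}{\sqrt t}\,dt,\qquad H^{1/2}-H'^{1/2}=\frac1\pi\int_0^\infty\!\sqrt t\,(t+H')^{-1}(H-H')(t+H)^{-1}dt.$$
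Hence $H'^{-1/2}H^{1/2}=I+H'^{-1/2}(H^{1/2}-H'^{1/2})\ge0$.

Next let $R=L^{-1}$, $R'=L'^{-1}$ and $n=T-1$. The last row of $R$ is $(H_{nj}/\sqrt{H_{nn}})_j$. The other rows form the corresponding factor of the Schur complement $(H_{ij}-H_{in}H_{nj}/H_{nn})_{i,j<n}$. The two Schur complements inherit the hypotheses. By induction, $R'\le R$, and both have non-positive off-diagonal entries. So $L'\ge0$ and $L'R=I+L'(R-R')\ge0$.

Finally, let $0<q<1$ and $T\ge2$. The matrix $(q^{-1}-q)\Sigma(0,q)^{-1}$ is tridiagonal, with entries $-1$ next to the diagonal. Its diagonal is $q^{-1}$ at the two ends and $q+q^{-1}$ elsewhere. Both decrease in $q$, so the hypotheses hold when $q\le q'$. If $q=0$, any large $c$ works. ∎

For an exponential target, the hypotheses force $\Sigma^{-1}$ to be tridiagonal. Theorem 1 therefore needs a different argument.

## B Theoretical results

### B.1 Proof of Theorem 1

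#### B.1.1 Preliminaries

Cholesky factors for different $T$ are nested, so we regard them as infinite lower triangular matrices. For $K_\nu=LL^\top$, put
$$R=L^{-1},\qquad\varphi_i(x)=\sum_{j\le i}R_{ij}x^j,\qquad\varphi_i^*(x)=x^i\varphi_i(1/x).$$
These are the orthonormal Szegő polynomials and their reversals. We use the following standard facts (Simon, 2005, Sections 1.5 and 1.7): $\varphi_0=1$, $|a_i|<1$, $\varphi_i^*>0$ on $[0,1]$, and
$$\varphi_i=\frac{x\varphi_{i-1}-a_i\varphi_{i-1}^*}{\sqrt{1-a_i^2}},\qquad\varphi_i^*=\frac{\varphi_{i-1}^*-a_ix\varphi_{i-1}}{\sqrt{1-a_i^2}}.\tag{4}$$
Consequently, for $i\ge1$,
$$R_{ii}^{-2}=\prod_{n=1}^i(1-a_n^2),\qquad R_{i0}=-a_iR_{ii},\qquad\varphi_i(1)^2=\prod_{n=1}^i\frac{1-a_n}{1+a_n}.\tag{5}$$
From $L=K_\nu R^\top$ we get
$$L_{ni}=\int x^{n-i}\varphi_i^*(x)\,d\nu(x)\ge0\qquad(n\ge i).\tag{6}$$

Floors are handled by the rank-one Cholesky update (Gill et al., 1974). Given $s>0$ and a positive sequence $u$, define
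$$\tau_{-1}=\frac1s,\qquad\tau_j=\tau_{j-1}+u_j^2,\qquad d_j=\sqrt{\frac{\tau_j}{\tau_{j-1}}},\qquad w_j=\frac{u_j}{\sqrt{\tau_{j-1}\tau_j}}.$$
Then $w_j^2=1/\tau_{j-1}-1/\tau_j$. Telescoping verifies that the Cholesky factor $M$ of $I+suu^\top$ satisfies $M^{-1}u=w/s$ and, for $i>j$,
$$M_{jj}=d_j,\qquad M_{ij}=u_iw_j,\qquad(M^{-1})_{jj}=1/d_j,\qquad(M^{-1})_{ij}=-w_iu_j.\tag{7}$$

Now let $\Sigma=\Sigma(\rho,\mu)$ with $\rho>0$, and let $L,R,\varphi_i$ belong to $K_\mu$. Take $s=\rho/(1-\rho)$ and $u=R\mathbf 1=(\varphi_i(1))_i$. The Cholesky factor of $\Sigma$ is then $\sqrt{1-\rho}\,LM$. The values at $1$ of the polynomials of $\Sigma$ are proportional to $M^{-1}u$, hence to $w$. So (5) gives
$$\frac{w_{j+1}^2}{w_j^2}=\frac{1-a_{j+1}(\Sigma)}{1+a_{j+1}(\Sigma)}.\tag{8}$$
The moments of $\mu$ tend to zero, so Cauchy–Schwarz gives
$$\sum_{i<T}u_i^2=\mathbf 1^\top K_\mu^{-1}\mathbf 1\ge\frac{T^2}{\mathbf 1^\top K_\mu\mathbf 1}\to\infty,\qquad\text{whereas}\qquad\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\frac1\rho .\tag{9}$$
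The last bound holds because $\Sigma-\rho\mathbf 1\mathbf 1^\top$ is positive definite.

For $\mu=\delta_q$, we have $L_{n0}=q^n$ and $L_{ni}=\sqrt{1-q^2}\,q^{n-i}$ for $1\le i\le n$, and $R$ is bidiagonal. Put $\omega=\rho(1-q)/(1+q)$. For $j\ge1$ we have $u_j^2=(1-q)/(1+q)$, and so $\tau_j=(1+j\omega)/\rho$ for $j\ge0$. Then (8) gives
$$a_{j+1}(\Sigma(\rho,q))=\frac{\omega}{1+j\omega}\qquad(j\ge1).\tag{10}$$
This also holds for $\rho=0$.

#### B.1.2 Lemmas

**Lemma 1.** *Let $K=K_\nu$, of any size.*

*(a) $K^{-1}$ has non-positive off-diagonal entries. Hence $R_{ij}\le0$ for $j<i$, and $a_n\ge0$.*

*(b) If $\nu$ is supported in $[0,q]$ with $0<q<1$, then $K^{-1}(q^{-j})_j\ge0$.*

*(c) $a_{n+1}\le a_n/(1+a_n)$ for all $n\ge1$.*

Parts (a) and (b) come from standard facts about reciprocals of Stieltjes functions and potential matrices (Schilling et al., 2012; Dellacherie et al., 2014). Part (a) is also closely related to the predictor formulas of Inoue & Kasahara (2006).

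**Lemma 2.** *Let $\mu$ be supported in $[0,q]$ with $q<1$, and let $R,\varphi_i$ belong to $K_\mu$. If $q>0$, put $v_i=\varphi_i(1/q)>0$ and $c_j=v_j/v_{j+1}$. If $q=0$, put $c_j=0$.*

*(a) If $y_0,\dots,y_n\ge0$ and $y_j\ge c_jy_{j+1}$ for all $j<n$, then $\sum_{i=j}^ny_iR_{ij}\ge0$ for all $j\le n$.*

*(b) $c_0=q\sqrt{1-a_1^2}/(1-qa_1)\le q/\sqrt{1-q^2}$, and $q\le c_j\le c_1=q^\sharp\le q/\sqrt{1-b^2}$ for $j\ge1$. If $a_2>0$, then $q^\sharp>q$.*

Part (a) is a matrix analogue of the ratio tests for quotients of power series (Jurkat, 1954).

**Lemma 3.** *If $\nu$ is supported in $[r,1]$, the Cholesky factor of $K_\nu$ satisfies*
$$L_{nj}\ge\frac r{\sqrt{1-a_{j+1}^2}}\,L_{n,j+1}\qquad(0\le j<n).$$

**Lemma 4.** *Let $M,M'$ be given by (7), with $\tau_j,\tau_j'\to\infty$. Suppose that $\theta_j=w_j'/w_j$ is non-increasing. Then $N=M'M^{-1}\ge0$. Moreover, if $0\le c\le\min(u_j/u_{j+1},\,u_j'/u_{j+1}')$, then*
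$$N_{ij}\ge cN_{i,j+1}\quad(i\ge j+2),\qquad N_{j+1,j}+cN_{jj}\ge cN_{j+1,j+1}.$$

#### B.1.3 Main proof

Let $R$ and $c_j$ belong to $K_\mu$. Let $L'$ be the Cholesky factor of any $K_\nu$ with $\nu$ supported in $[q^\sharp,1]$. Then $a_1(K_\nu)\ge q^\sharp\ge q$, so Lemmas 2(b) and 3 give
$$L'_{nj}\ge c_jL'_{n,j+1}\ge0\qquad(0\le j<n).\tag{11}$$

*Case 1.* Take $\nu=\rho'\delta_1+(1-\rho')\mu'$. By (11), Lemma 2(a) applies to every row of $L'$. Hence $L'R\ge0$.

*Case 2.* We may assume that $\rho>0$. By (5), the hypothesis gives $\mathbf 1^\top\Sigma'^{-1}\mathbf 1\le\mathbf 1^\top\Sigma^{-1}\mathbf 1\le1/\rho$ for all $T$. So $\rho'>0$ by (9).

Take $\nu=\mu'$, and define $u,M$ for $\Sigma$ and $u',M'$ for $\Sigma'$ as in Section B.1.1. The attention matrix is a positive multiple of $L'NR$, where $N=M'M^{-1}$. By (8) and (9), the hypotheses of Lemma 4 hold.

We check that $c=c_j$ is allowed in that lemma. By (5),
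$$\frac{u_j}{u_{j+1}}=\sqrt{\frac{1+a_{j+1}(K_\mu)}{1-a_{j+1}(K_\mu)}}\ge1,$$
and likewise for $u'$. For $j\ge1$ this suffices, since $c_j\le q^\sharp<1$. For $j=0$, write $a_1=a_1(K_\mu)$. Lemma 2(b) and $a_1(K_{\mu'})\ge q$ give
$$c_0\le\frac{\sqrt{1-a_1^2}}{1-a_1}=\frac{u_0}{u_1},\qquad c_0\le\frac q{\sqrt{1-q^2}}\le\sqrt{\frac{1+q}{1-q}}\le\frac{u_0'}{u_1'}.$$

Fix $n$ and put $y_j=(L'N)_{nj}\ge0$. For $j<n$, (11) gives
$$y_j-c_jy_{j+1}\ge L'_{n,j+1}\big(c_jN_{jj}+N_{j+1,j}-c_jN_{j+1,j+1}\big)+\sum_{i=j+2}^nL'_{ni}\big(N_{ij}-c_jN_{i,j+1}\big).$$
The right-hand side is non-negative by Lemma 4. Lemma 2(a) now gives $L'NR\ge0$.

*Case 3.* Let $\mu'=\delta_{q'}$. By (10), $\Sigma'$ attains equality in Lemma 1(c) for $n\ge2$. Since $x/(1+x)$ is increasing, induction gives $a_n(\Sigma')\ge a_n(\Sigma)$ for all $n\ge2$. By (2),
$$(1+a_1(\Sigma))(1-a_2(\Sigma))=\frac{\int(1-x^2)\,d\mu}{\int(1-x)\,d\mu}\le1+q\le1+q'=(1+a_1(\Sigma'))(1-a_2(\Sigma')).$$
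So $a_1(\Sigma')\ge a_1(\Sigma)$ as well, and case 2 applies. ∎

#### B.1.4 Proof of Lemma 1

Each assertion passes to weak limits $\nu\ne\delta_1$. We may therefore assume that $\nu$ has finitely many atoms $0<x_1<\dots<x_m<1$, with $x_m<q$ in (b).

Write $\lambda_x=x+1/x$. On $\ell^2(\mathbb Z)$, convolution with $k(|\cdot|)$ has symbol $S(z+1/z)$, where
$$S(\lambda)=\sum_{l=1}^m\nu(\{x_l\})\,\frac{x_l^{-1}-x_l}{\lambda_{x_l}-\lambda}.$$
This function is positive for $\lambda<\lambda_{x_m}$, and its derivative is positive away from the poles. Its zeros are thus $\lambda_{y_1},\dots,\lambda_{y_{m-1}}$, with $x_l<y_l<x_{l+1}$. Partial fractions give
$$\frac1{S(\lambda)}=\text{const}-B\lambda-\sum_{l<m}\beta_l\,\frac{y_l^{-1}-y_l}{\lambda_{y_l}-\lambda},\qquad B,\beta_l>0.$$
Hence the inverse operator is $H=hI-Q$, where $Q_{ij}=Q(|i-j|)$, $Q(0)=0$, and
$$Q(n)=B\,1_{\{n=1\}}+\sum_l\beta_ly_l^n\qquad(n\ge1).\tag{12}$$
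Since $S(2)>0$, the row sums of $Q$ are less than $h$.

(a) Let $W=\{0,\dots,T-1\}$ and $V=\mathbb Z\setminus W$. Then
$$K^{-1}=H_{WW}-Q_{WV}H_{VV}^{-1}Q_{VW},\qquad H_{VV}^{-1}=\sum_{n\ge0}h^{-n-1}Q_{VV}^n\ge0.\tag{13}$$
This gives the signs of $K^{-1}$. For $T=i+1$, the last row of $K^{-1}$ is $(R_{ii}R_{ij})_j$. The other claims follow from this and (5).

(b) Let $e_j=q^{-j}$ for $j\in\mathbb Z$. Since $y_l<x_m<q$, the sums defining $He$ converge, and $He=e/S(\lambda_q)>0$. In particular, $e_V\ge h^{-1}(Q_{VW}e_W+Q_{VV}e_V)$. Iterating gives $e_V\ge H_{VV}^{-1}Q_{VW}e_W$. By (13), $K^{-1}e_W\ge(He)_W>0$.

(c) Take $T=n+1$ and $z=(-1,0,\dots,0,1)^\top$. By (5) and the reversal symmetry of $K$,
$$E_n:=\tfrac12z^\top K^{-1}z=R_{nn}^2(1+a_n),\qquad\frac{E_n}{E_{n+1}}=(1+a_n)(1-a_{n+1}).$$
It suffices to show that $E_n\ge E_{n+1}$.

By (13), $2E_n$ is the minimum of $\langle g,Hg\rangle$ over $g\in\ell^2(\mathbb Z)$ with $g_W=z$. The minimiser is unique, hence antisymmetric: $g_{n+i}=-g_{-i}=t_i$ for $i\ge0$, with $t_0=1$. Thus $E_n$ is the minimum, over $t\in\ell^2$ with $t_0=1$, of
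$$\mathcal E_n(t)=h\sum_{i\ge0}t_i^2-\sum_{i,j\ge0}Q(|i-j|)t_it_j+\sum_{i,j\ge0}Q(n+i+j)t_it_j.$$
For every such $t$, (12) gives
$$\mathcal E_n(t)-\mathcal E_{n+1}(t)=B\,1_{\{n=1\}}+\sum_l\beta_ly_l^n(1-y_l)\Big(\sum_iy_l^it_i\Big)^2\ge0.\qquad∎$$

#### B.1.5 Proof of Lemma 2

If $q=0$, then $R=I$ and the claims are immediate. Let $q>0$.

(a) The ratio $y_i/v_i$ is non-increasing, and $R_{ij}\le0$ for $i>j$. Hence
$$\sum_{i=j}^ny_iR_{ij}\ge\frac{y_j}{v_j}\sum_{i=j}^nv_iR_{ij}.$$
As $v=R(q^{-i})_i$, the last sum is entry $j$ of $K_\mu^{-1}(q^{-i})_i$ at size $n+1$. It is non-negative by Lemma 1(b).

(b) Reversing the indices in Lemma 1(b) gives $K_\mu^{-1}(q^j)_j\ge0$. At size $i+1$, the last entry is $R_{ii}\varphi_i(q)$. So $b_i:=\varphi_i(q)/\varphi_i^*(q)\ge0$. By (4),
$$b_0=1,\qquad b_{i+1}=\frac{qb_i-a_{i+1}}{1-a_{i+1}qb_i}.$$
In particular $b_1=b$. By induction, $0\le a_{i+1}\le qb_i<1$ and $b_{i+1}\le qb_i$.

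Since $v_i=q^{-i}\varphi_i^*(q)$, (4) also gives
$$c_j=q\,G(a_{j+1},qb_j),\qquad G(a,y)=\frac{\sqrt{1-a^2}}{1-ay}.$$
For $a\ge0$, $G$ is non-decreasing in $y$. Also $\partial_a\log G=(y-a)/((1-a^2)(1-ay))$. So $G(\cdot,y)$ increases strictly on $[0,y]$, from $1$ to $(1-y^2)^{-1/2}$. This proves all the claims except $c_j\le c_1$.

For $j\ge1$ we have $b_j\le b$, and $a_{j+1}\le a_2\le qb$ by Lemma 1(c). Therefore
$$G(a_{j+1},qb_j)\le G(a_{j+1},qb)\le G(a_2,qb).\qquad∎$$

#### B.1.6 Proof of Lemma 3

By Lemma 1(a), $\varphi_{j+1}(0)\le0$ and $\varphi_{j+1}(x)/x^{j+1}$ is non-decreasing on $(0,1]$. So there is an $x_0$ such that $\varphi_{j+1}\le0$ on $[0,x_0]$ and $\varphi_{j+1}\ge0$ on $[x_0,1]$. Moreover, $\int\varphi_{j+1}\,d\nu=(RK_\nu)_{j+1,0}=0$. Hence, for $m\ge0$,
$$\int x^m\varphi_{j+1}\,d\nu=\int(x^m-x_0^m)\varphi_{j+1}\,d\nu\ge0.$$
By (4), $\varphi_{j+1}^*=(1-a_{j+1}^2)^{1/2}\varphi_j^*-a_{j+1}\varphi_{j+1}$. Substituting this in (6) gives
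$$L_{n,j+1}\le(1-a_{j+1}^2)^{1/2}L_{n-1,j}.$$
Finally, (6) gives $L_{nj}\ge rL_{n-1,j}$. ∎

#### B.1.7 Proof of Lemma 4

By (7), $N_{jj}=d_j'/d_j$. Since $w_j'/d_j=\theta_ju_j/\tau_j$, we also have
$$\frac{N_{ij}}{u_j}=u_i'\Big(\frac{\theta_j}{\tau_j}-\sum_{j<l<i}\theta_lw_l^2\Big)-d_i'w_i\qquad(i>j).$$
It follows that
$$\frac{N_{ij}}{u_j}-\frac{N_{i,j+1}}{u_{j+1}}=\frac{u_i'(\theta_j-\theta_{j+1})}{\tau_j}\ge0\qquad(i\ge j+2).\tag{14}$$

Define $\psi_j\in(0,\pi/2)$ by $\sec\psi_j=d_j$, and define $\psi_j'$ likewise. Then
$$\sin\psi_j=u_j/\sqrt{\tau_j},\qquad\tan\psi_j=u_j/\sqrt{\tau_{j-1}}=w_j\sqrt{\tau_j}.$$
Since $1/\tau_j'=\sum_{l>j}\theta_l^2w_l^2\le\theta_j^2/\tau_j$, we have $\psi_j'\ge\psi_j$ for every $j$.

Let $F(x,y)=\tan x\sin y+c\sec x\cos y$. From $N_{j+1,j}=u_{j+1}'w_j'/d_j-d_{j+1}'w_{j+1}u_j$ we obtain
$$\frac{d_j}{d_{j+1}'}\big(N_{j+1,j}+cN_{jj}-cN_{j+1,j+1}\big)=F(\psi_j',\psi_{j+1}')-F(\psi_j,\psi_{j+1}).$$
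The function $F$ increases in $x$, and $\partial_yF$ has the sign of $\sin x-c\tan y$. This is non-negative for $x=\psi_j'$ and $0<y\le\psi_{j+1}'$, because $\sin\psi_j'/\tan\psi_{j+1}'=u_j'/u_{j+1}'\ge c$. Hence
$$F(\psi_j',\psi_{j+1}')\ge F(\psi_j',\psi_{j+1})\ge F(\psi_j,\psi_{j+1}).$$
This proves the second inequality of the lemma. Taking $c=0$ gives $N_{j+1,j}\ge0$ for all $j$. Then (14) gives $N\ge0$, and also $N_{ij}\ge(u_j/u_{j+1})N_{i,j+1}\ge cN_{i,j+1}$ for $i\ge j+2$. ∎

### B.2 Proof of Theorem 2

Put $q=e^{-\gamma}$, so that $\omega=\rho\tanh(\gamma/2)$, and define $q',\omega'$ likewise. Sufficiency follows from case 3 of Theorem 1 and (10).

For necessity, let $\hat L,\hat L'$ be the Cholesky factors of the two kernels. Put $\hat R=\hat L^{-1}$, and suppose that $A=\hat L'\hat R\ge0$. The inequality $A_{j+1,j}\ge0$ is equivalent to
$$\hat L'_{j+1,j}/\hat L'_{j+1,j+1}\ge\hat L_{j+1,j}/\hat L_{j+1,j+1}.$$
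For $j\ge1$, the right-hand side is $q$ if $\rho=0$, and $(qd_j+u_{j+1}w_j)/d_{j+1}$ otherwise. In both cases it tends to $q$. Likewise the left-hand side tends to $q'$. So $q'\ge q$.

Suppose that $\omega'<\omega$, so that $\rho>0$. By sufficiency and transitivity, we may increase $\rho'$ slightly and assume that $0<\omega'<\omega$. By (8) and (10), $\theta_i=w_i'/w_i$ is strictly increasing for $i\ge1$.

Lemma 1(a) gives $\hat R_{i1}\le0$ for $i\ge2$. Hence
$$0\le A_{n1}\le\sum_{i=1}^m\hat L'_{ni}\hat R_{i1}\qquad(1\le m\le n).$$
By (6), $\hat L'_{ni}\to Cw_i'$ as $n\to\infty$, where $C>0$ does not depend on $i$. Thus $\sum_{i=1}^m\theta_iw_i\hat R_{i1}\ge0$ for every $m$.

On the other hand, for every $j$,
$$\sum_{i\ge j}w_i(M^{-1})_{ij}=u_j\Big(\frac1{\tau_j}-\sum_{i>j}w_i^2\Big)=0.$$
Since $\hat R$ is a multiple of $M^{-1}R$ and $R$ is bidiagonal, $\sum_{i\ge1}w_i\hat R_{i1}=0$. Therefore
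$$\sum_{i\ge1}\theta_iw_i\hat R_{i1}\le(\theta_1-\theta_2)w_1\hat R_{11}<0,$$
which is a contradiction. ∎

### B.3 Proof of Theorem 3

In this proof, $L,R,a_i,\varphi_i$ belong to the input kernel, and $A$ is the attention matrix. In both parts $a_1>0$, so $q'=0$ would give $A_{10}=R_{10}<0$. Let $q'>0$.

(a) By (9), $\sum_i\varphi_i(1)^2\le1/\rho$. So $\varphi_i(1)\to0$, and (5) gives $\sum_ia_i=\infty$. Also $R_{i0}\le-a_i$ by (5). Hence
$$A_{n0}=q'^n+\sqrt{1-q'^2}\sum_{i=1}^nq'^{\,n-i}R_{i0}\le q'^n\Big(1-\sqrt{1-q'^2}\sum_{i=1}^na_i\Big),$$
which is negative for large $n$.

(b) With $v_i,c_j$ as in Lemma 2, put
$$\pi_i=-\frac{v_iR_{i1}}{v_1R_{11}}\quad(i\ge2),\qquad P_n=1-\sum_{i=2}^n\pi_i\quad(n\ge1).$$
By Lemma 1(a) and (b), $\pi_i\ge0$ and $P_n\ge0$.

Lemma 1(a) and $\varphi_i^*(1)>0$ give $(1-x)R_{ii}\le\varphi_i^*(x)\le R_{ii}$ on $[0,1]$. Separating the atom at $q$ in (6), we obtain
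$$L_{ni}=pq^nv_i(1+\varepsilon_{ni}),\qquad0\le\varepsilon_{ni}\le Cq^{n-i},\qquad C=\frac{1-p}{p(1-q)}.$$
For $n\ge2$, the identity $(LR)_{n1}=0$ then gives $P_n\le C\sum_{i=2}^n\pi_iq^{n-i}$. Summing, $\sum_{n\ge2}P_n\le C/(1-q)$. So $\pi$ is a probability distribution, and
$$\bar m:=\sum_{i\ge2}(i-1)\pi_i=\sum_{n\ge1}P_n\le1+\frac C{1-q}.$$

Now $A_{n1}=\sqrt{1-q'^2}\sum_{i=1}^nq'^{\,n-i}R_{i1}\ge0$ for all $n$. Since $v_1/v_i=c_1\cdots c_{i-1}$, Lemma 2(b) and Jensen's inequality give
$$1\ge\sum_{i\ge2}\pi_i\frac{c_1\cdots c_{i-1}}{q'^{\,i-1}}\ge\frac{q^\sharp}q\sum_{i\ge2}\pi_i\Big(\frac q{q'}\Big)^{i-1}\ge\frac{q^\sharp}q\Big(\frac q{q'}\Big)^{\bar m}.$$
Taking logarithms proves the bound. If $p<1$, then $\mu$ has positive variance. So $a_2>0$, and $q^\sharp>q$ by Lemma 2(b). ∎

### B.4 Proof of Corollary 1

Let $q=e^{-\gamma}$. If $q=0$, the input is $I$ and the claim follows from (6). Otherwise, the input is $K_\mu$ with $\mu$ as in (1). Here $\chi\ge1$, and $a_1=f(q)\ge q^\chi$ by Jensen's inequality. As $b$ decreases in $a_1$,
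$$0\le b\le\frac{q-q^\chi}{1-q^{\chi+1}}=\frac{\sinh((\chi-1)\gamma/2)}{\sinh((\chi+1)\gamma/2)}\le\frac{\chi-1}{\chi+1}=\tanh\big(\tfrac12\log\chi\big).$$
Lemma 2(b) gives
$$q^\sharp\le q\cosh\big(\tfrac12\log\chi\big)\le q\,e^{(\log\chi)^2/8}\le e^{-\gamma'}<1.$$
Case 1 of Theorem 1 applies. ∎

### B.5 Proof of Corollary 2

Put $k_n=\rho+(1-\rho)q^n$ and $\delta=1-k_1=(1-\rho)(1-q)$. Write $\hat\Sigma=f[\Sigma(\rho,q)]=\Sigma(f(\rho),\mu)$. Let $a_1,a_2,b,q^\sharp$ belong to $K_\mu$, and let $\hat a_2=a_2(\hat\Sigma)$. We choose
$$q'=q^\sharp,\qquad\rho'=\frac{\hat a_2}{1-\hat a_2}\cdot\frac{1+q'}{1-q'}.$$
Once we know that $q',\rho'<1$, (10) gives $a_2(\Sigma(\rho',q'))=\hat a_2$, and case 3 of Theorem 1 applies.

Let $\bar x=(f(k_1)-f(k_2))/(1-f(k_1))$. We have $k_1-k_2=q\delta$ and $1-k_2=(1+q)\delta$. Convexity of $f$ and $f'$ gives
$$\bar x\ge q\,\frac{f'(k_2)}{f'(1)}\ge q-\eta(1+q)\delta.$$
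The last ratio in (2) is unchanged by adding a floor. Hence
$$(1+a_1)(1-a_2)=1+\bar x=(1+f(k_1))(1-\hat a_2).\tag{15}$$
The first equality gives $0\le a_2\le a_1-\bar x$. Also $0\le b\le(q-a_1)/(1-q^2)$. Since $\delta\le1-q$,
$$a_2b\le\frac{(q-\bar x)^2}{4(1-q^2)}\le\frac{\eta^2\delta}2,\qquad\text{so}\qquad q'\le\frac q{1-a_2b}\le q+\eta^2\delta<1.$$

Put $\delta'=(1-\rho')(1-q')$. Our choice of $\rho'$ gives $2-\delta'=(1+q')/(1-\hat a_2)$. By (15),
$$\delta'=1-f(k_1)-\frac{q'-\bar x}{1-\hat a_2}.$$
Lemma 1(c) gives $\hat a_2\le1/2$. Taylor's theorem and $f'(1)\ge1$ give $1-f(k_1)\ge(1-\eta/2)\delta$. Therefore
$$\delta'\ge\big(1-\tfrac\eta2-2(2\eta+\eta^2)\big)\delta\ge(1-5\eta)\delta>0.$$
This is the claimed bound, and it shows that $\rho'<1$. ∎
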